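\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,booktabs}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal black-box confidence boosting for improper learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Improper learners, such as those designed for logistic regression, often come with fast rates in expectation only. Their excess risk can be negative, which breaks the usual way of boosting the confidence. We give a black-box conversion to high probability that works for every learner, every reference class and every bounded exp-concave loss.

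Suppose that a learner reaches expected excess risk $\eps$ with $m\ge 1/\eps$ examples. If this guarantee comes from a regret or leave-one-out bound, then $O(m\log m\log(1/\delta))$ examples and $O(\log(1/\delta)/\eps)$ calls to the learner give excess risk $O(\eps)$ with probability $1-\delta$. For an arbitrary learner, $\tilde O(m\eps^{-1/3})$ examples and polynomially many calls suffice. The exponent $1/3$ is optimal. More precisely, for $m$ polynomial in $1/\eps$, the worst-case sample size of confidence boosting is $\max_{k\ge3}\min\{m\eps^{-1/k},(m/\eps)^{1-1/k}\}$ up to logarithmic factors.
\end{abstract}

\section{Introduction}

In statistical learning, a learner receives examples $z=(x,y)$ drawn independently from an unknown distribution $P$ and returns a predictor $f$. Given a loss $\ell$ and a reference class $\cF$, it tries to minimize the excess risk
\begin{equation}\label{eq:excess}
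\cE_P(f)=R_P(f)-\inf_{f'\in\cF}R_P(f'),\qquad R_P(f)=\E_{(x,y)\sim P}\,\ell(f(x),y).
\end{equation}
The learner is called improper when $f$ may lie outside $\cF$. This freedom can matter a great deal. In logistic regression, fast rates for proper learners carry a constant that is exponential in the radius of the class \cite{hazan}. The improper learners of \cite{foster}, \cite{mourtada} and \cite{aioli} avoid it.

Guarantees of this kind are usually proved in expectation. For a proper learner this is hardly a restriction. Its excess risk is non-negative, so by Markov's inequality one of $O(\log(1/\delta))$ independent runs is good, and it remains to select or aggregate \cite{haussler,mehta}. For an improper learner, \eqref{eq:excess} can be negative, and a rare large gain can hide a typical deficit. Natural estimators are known to have poor deviations despite optimal expectations \cite{audibert,mvz}, and \cite{mourtada} observed that the sign of the excess risk invalidates the confidence boosting argument of \cite{foster}. J\'ez\'equel, Gaillard and Rudi \cite{aioli} leave high-probability bounds for their algorithm AIOLI open, and raise the possibility that universal conversion methods do not apply to improper procedures.

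The positive results obtained since then use more than a bound in expectation. The method of \cite{hoeven} needs an online algorithm with small regret on a modified loss. The conversion of \cite{aden} needs a leave-one-out bound and realizable data. Its agnostic version \cite{dughmi} adds about $\eps^{-2}$ examples, which destroys fast rates. For an arbitrary learner with expected excess risk $\eps$ and a loss in $[0,1]$, the best conversion we know of is the naive one: a run has excess risk at most $2\eps$ with probability $\Omega(\eps)$, so one repeats it on $\Theta(1/\eps)$ independent samples. This turns a rate $1/n$ into $1/\sqrt n$.

Is there a universal conversion for improper learners, and how many examples does it need?

\paragraph{Contributions} We answer both questions with a resampling scheme that we call SAUCE (Subsample-and-Aggregate Universal Confidence Enhancer). It uses the learner as a black box and knows nothing about $\cF$.

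Theorem~\ref{thm:exch} shows that SAUCE preserves fast rates, up to logarithmic factors, whenever the guarantee of the learner holds for exchangeable data. This covers all guarantees derived from regret or leave-one-out bounds, including that of AIOLI. Theorem~\ref{thm:iid} applies to every learner and lowers the overhead from $1/\eps$ to $\tilde O(\eps^{-1/3})$. Theorems~\ref{thm:curve} and~\ref{thm:lower} determine the optimal overhead as a function of the sample size and accuracy of the learner. In particular, the exponent $1/3$ cannot be improved, even by a method that knows $\cF$ and has unlimited time. Table~\ref{tab} summarizes the results.

The analysis has two main ingredients. The first is a dichotomy: either random subsamples of a moderately larger sample find a good run, or almost all good runs rely on a sparse family of rare configurations. The second shows that a learner which works for \emph{every} distribution cannot rely on such configurations. Rare points and rare pairs can be removed by a random change of distribution, and rare triples become $K^3$ times more frequent when the sample grows by a factor $K$. This is where $1/3$ comes from.

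\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Learner & Conversion & Examples & Calls\\
\midrule
Proper & \cite{haussler,mehta} & $m$ & $1$\\
Leave-one-out bound & \cite{dughmi} & $m+\eps^{-2}$ & $\eps^{-2}$\\
Leave-one-out or regret bound & Theorem~\ref{thm:exch} & $m$ & $\eps^{-1}$\\
Arbitrary & Independent runs & $m\eps^{-1}$ & $\eps^{-1}$\\
Arbitrary & Theorem~\ref{thm:iid} & $m\eps^{-1/3}$ & $m^3\eps^{-2}$\\
Arbitrary & Theorem~\ref{thm:curve} (optimal) & $\Psi(m,\eps)$, see \eqref{eq:psi} & exponential\\
\bottomrule
\end{tabular}
\caption{Cost, up to logarithmic factors, of reaching excess risk $O(\eps)$ with high probability from a learner with expected excess risk $\eps$ on $m\ge1/\eps$ examples.}
\label{tab}
\end{table}

\paragraph{Setting and notation} Examples lie in $\cZ=\cX\times\cY$ and predictors map $\cX$ to a convex set of decisions. The loss takes values in $[0,1]$ and is $\alpha$-exp-concave for some $\alpha\in(0,1]$, that is, $e^{-\alpha\ell(\cdot,y)}$ is concave for all $y$. We write $\ell(f,z)=\ell(f(x),y)$. A possibly randomized algorithm $A$ is an \emph{$(m,\eps)$-learner} for $\cF$ if
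\begin{equation}\label{eq:learner}
\E\big[\ell(A(z_1,\dots,z_m),z_{m+1})-\ell(f,z_{m+1})\big]\le\eps\qquad\text{for all }f\in\cF
\end{equation}
whenever $z_1,\dots,z_{m+1}$ are i.i.d. Equivalently, its expected excess risk is at most $\eps$ for every $P$. We call $A$ an \emph{exchangeable} $(m,\eps)$-learner if \eqref{eq:learner} holds for all exchangeable $z_1,\dots,z_{m+1}$. A leave-one-out bound valid on every sample implies this, by conditioning on the unordered sample.

Throughout, $\eps\le1/100$, $\delta\le1/2$ and $m\ge1/\eps$. The last condition can always be met by letting $A$ ignore some examples. Logarithms are natural and $[m]=\{1,\dots,m\}$.

\section{Main contributions}

We describe the conversion in Section~\ref{sec:algo}, state its guarantees in Section~\ref{sec:upper}, and give the optimal sample size in Section~\ref{sec:opt}.

\subsection{SAUCE: a universal conversion}\label{sec:algo}

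Let $\Sigma_s$ be the set of maps $\sigma:[m]\to[m]$ with at most $s$ non-fixed points, so that $|\Sigma_s|\le m^{2s}$. For $S=(z_1,\dots,z_m)$, write $S_\sigma=(z_{\sigma(1)},\dots,z_{\sigma(m)})$. Thus $\Sigma_0$ leaves the sample unchanged, and $\Sigma_1$ may overwrite one example with a copy of another.

SAUCE has integer parameters $K,M\ge1$ and $L\in\{0,1\}$. It builds a list of predictors in $r=\lceil100\log(2/\delta)\rceil$ independent rounds. In each round:
\begin{enumerate}
\item Draw $mK$ fresh examples and arrange them in an array with $m$ rows and $K$ columns.
\item Repeat $M$ times. Pick one entry uniformly in each row to form $S$, pick $\sigma$ uniformly in $\Sigma_L$, run $A$ on a random reordering of $S_\sigma$, and add the output to the list.
\end{enumerate}
The list $(f_i)$ is then aggregated on $n'=\lceil(2\log(rM)+6\log(2/\delta))/(\alpha\eps)\rceil$ fresh examples $z_1,\dots,z_{n'}$. Starting from uniform weights $w_{1,i}$, set
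\begin{equation}\label{eq:agg}
g_t=\frac{\sum_iw_{t,i}f_i}{\sum_iw_{t,i}},\qquad w_{t+1,i}=w_{t,i}\,\frac{1+e^{\alpha(\ell(g_t,z_t)-\ell(f_i,z_t))}}2,\qquad \bar f=\frac1{n'}\sum_{t=1}^{n'}g_t,
\end{equation}
and return $\bar f$. This last step is a variant of the aggregation rule of \cite{hoeven}. Our work lies in showing that the list contains a good predictor.

\subsection{High-probability upper bounds}\label{sec:upper}

\begin{theorem}\label{thm:exch}
Let $A$ be an exchangeable $(m,\eps)$-learner for $\cF$. Run SAUCE with $L=0$, $K=\lceil11(1+\log(m/\eps))\rceil$ and $M=\lceil2/\eps\rceil$. For every $P$, its output satisfies $\cE_P(\bar f)\le23\eps$ with probability at least $1-\delta$. It makes $O(\eps^{-1}\log(1/\delta))$ calls to $A$, and its number of examples is
\[
O\Big(m\log m\,\log\frac1\delta+\frac1{\alpha\eps}\log\frac1{\eps\delta}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:iid}
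Let $A$ be any $(m,\eps)$-learner for $\cF$. There are $K=O(\eps^{-1/3}\log^2m)$ and $M=O(m^3\eps^{-2})$, depending only on $m$ and $\eps$, such that for every $P$, SAUCE with $L=1$ satisfies $\cE_P(\bar f)\le23\eps$ with probability at least $1-\delta$. Its number of examples is
\[
O\Big(m\,\eps^{-1/3}\log^2m\,\log\frac1\delta+\frac1{\alpha\eps}\log\frac m\delta\Big).
\]
\end{theorem}

All implied constants are absolute. For a learner with the fast rate $m=O(1/\eps)$, Theorem~\ref{thm:exch} uses $\tilde O(1/\eps)$ examples and Theorem~\ref{thm:iid} uses $\tilde O(\eps^{-4/3})$. The earlier black-box conversions use about $\eps^{-2}$ in both cases. The proofs are in Appendix~\ref{app:main}.

\paragraph{Sketch of proof} Call a sample good if $A$ has excess risk $O(\eps)$ on it.

\emph{Step 1.} Suppose that resampling is unlikely to find a good sample. Linear programming duality and a second moment bound then give a sparse weighted family of configurations that covers almost all good samples.

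\emph{Step 2.} We change the law of the data so that these configurations disappear, while the test point stays almost independent of the training sample. Under the new law $A$ is almost never good, which contradicts \eqref{eq:learner}. For an exchangeable learner it is enough to reweight the sample. For an arbitrary learner the new law must be a mixture of i.i.d.\ laws, and we can only remove the small configurations. The large ones are too rare to matter once $K$ exceeds $\eps^{-1/3}$ by a logarithmic factor. \hfill$\blacksquare$

\subsection{The optimal sample size}\label{sec:opt}

Define, with $k$ ranging over the integers,
\begin{equation}\label{eq:psi}
\Psi(m,\eps)=\max_{k\ge3}\ \min\Big\{m\,\eps^{-1/k},\ (m/\eps)^{1-1/k}\Big\}.
\end{equation}
The first term is the minimum exactly when $m\le\eps^{-(k-2)}$. Hence $m<\Psi\le m\eps^{-1/3}$, and $\Psi=m\eps^{-1/(a+2)}$ when $m=\eps^{-a}$ for an integer $a\ge1$.

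\begin{theorem}\label{thm:curve}
There is a black-box conversion which, given any $(m,\eps)$-learner for $\cF$, uses
\[
O\big(\alpha^{-1}\Psi(m,\eps)\log^2m\,\log(1/\delta)\big)
\]
examples and, for every $P$, has excess risk at most $23\eps$ with probability at least $1-\delta$.
\end{theorem}

This conversion makes exponentially many calls. The matching lower bound holds for all algorithms, black-box or not.

\begin{theorem}\label{thm:lower}
For all $a,\Gamma\ge1$ there is $c>0$ with the following property. Let $\eps\le c$ and $1/\eps\le m\le\eps^{-a}$. For the multi-class logistic loss, with a number of labels polynomial in $1/\eps$, there is a finite class $\cF$ with logits in $[0,1]$ such that:
\begin{itemize}
\item[(i)] $\cF$ has an $(m,\eps)$-learner whose logits lie in $[0,1]$;
\item[(ii)] for every learner using at most $c\,\Psi(m,\eps)$ examples, there is a distribution on which its excess risk exceeds $\Gamma\eps$ with probability at least $3/4$.
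\end{itemize}
\end{theorem}

This problem fits our setting. With $q$ labels, take as decisions the probability vectors with $1/e\le qp_y\le e$ for all $y$, and normalize the loss to $\frac12(1-\log(qp_y))$. Theorems~\ref{thm:curve} and~\ref{thm:lower} are proved in Appendix~\ref{app:opt}.

\section{Key ideas of the analysis}\label{sec:ideas}

In this section $P$ has finite support, which we identify with $\cZ$. Appendix~\ref{app:notation} shows that this loses nothing. We treat the random reordering of the input as part of $A$, which preserves \eqref{eq:learner}. Fix $f^*\in\cF$ and define
\[
\phi(S,z)=\E_A\,\ell(A(S),z)-\ell(f^*,z)\in[-1,1],\qquad\phi(S)=\E_{z\sim P}\,\phi(S,z),
\]
where $\E_A$ averages over the randomness of $A$. Both functions are symmetric in $S$.

\subsection{Resampling succeeds unless there is a sparse cover}

Given symmetric functions $\lambda_j:\cZ^j\to[0,\infty)$ for $j\in[m]$, and a finite sequence $D$ of examples, let
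\[
\Lambda(D)=\sum_{J:\ 1\le|J|\le m}\lambda_{|J|}(D_J),
\]
where $J$ ranges over sets of positions in $D$ and $D_J$ is the corresponding subsequence. One may think of $\Lambda(D)$ as a weighted count of rare configurations in $D$. It is symmetric and does not decrease when examples are added.

\begin{lemma}\label{lem:dich}
Let $\pi:\cZ^m\to[0,1]$ be symmetric, $\kappa\ge1$, $\tau\in(0,1)$ and $K\ge e(\kappa+1)(1+\log(m/\tau))$. At least one of the following holds.
\begin{itemize}
\item[(i)] With probability at least $1/52$ over an $m\times K$ array of i.i.d.\ examples, the average of $\pi$ over all ways of picking one entry per row is at least $\tau/2$.
\item[(ii)] There are $\lambda_1,\dots,\lambda_m$ as above such that, for i.i.d.\ examples,
\begin{equation}\label{eq:cover}
\sum_{j=1}^m\kappa^j\binom mj\E\lambda_j\le1\qquad\text{and}\qquad\E\big[\pi(S)(1-\Lambda(S))_+\big]\le\tau.
\end{equation}
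\end{itemize}
\end{lemma}

The proof, in Appendix~\ref{app:lemmas}, combines the duality between spread measures and fractional covers \cite{talagrand,fknp} with hypercontractivity for global functions \cite{kllm,klm}. We prove the version that we need, because the exponent in Theorem~\ref{thm:iid} requires $K$ to be linear in $\kappa$.

\subsection{Removing pairs within mixtures of i.i.d.\ laws}

Conditioning a sample to avoid certain pairs keeps it exchangeable, but does not in general give a mixture of i.i.d.\ laws. The next operation does. It is a randomized form, acting on samples, of the mass shifting argument of Motzkin and Straus \cite{motzkin}.

\begin{lemma}\label{lem:collapse}
Let $I_1,\dots,I_{m+1}$ be i.i.d.\ vertices of a finite graph. Go through the edges $\{a,b\}$ in a fixed order, and each time replace all the entries that lie in $\{a,b\}$ by the first of them. The resulting sequence $I'$ has the following properties.
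\begin{itemize}
\item[(i)] Its law is a mixture of i.i.d.\ laws.
\item[(ii)] No two of its entries are adjacent.
\item[(iii)] $I'_i$ is a function of $I_1,\dots,I_i$ and is one of them. It equals $I_i$ unless $I_i$ is adjacent to some $I_j$ with $j<i$.
\end{itemize}
\end{lemma}

On a sparse graph the operation creates few duplicates, and a conversion can guess them. This is the role of $\sigma$ in SAUCE.

Call $S\in\cZ^m$ \emph{$s$-good} if $\phi(S)+s/m\le20\eps$. The term $s/m$ will pay for guessing $s$ duplicates. Call a set $\cR$ of finite sequences of examples \emph{increasing} if it is closed under reordering and under adding examples. Write $S_{\im\sigma}$ for the subsequence of $S$ indexed by the image of $\sigma$. Together with the theorem of Park and Pham \cite{park}, Lemma~\ref{lem:collapse} shows that an increasing property shared by almost all good samples cannot be very rare.

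\begin{proposition}\label{prop:key}
Let $A$ be an $(m,\eps)$-learner and $L\in\{1,m\}$. Let $\cR$ be increasing and assume that
\begin{equation}\label{eq:hyp}
\Prob_{S\sim P^m}\big(\exists s\le L,\ \sigma\in\Sigma_s:\ S_\sigma\text{ is $s$-good and }S_{\im\sigma}\notin\cR\big)\le\eps/20.
\end{equation}
Then an i.i.d.\ sample of size $n_0$ belongs to $\cR$ with probability at least $1/8$. Here $n_0$ depends only on $(m,\eps,L)$, with $n_0=O(m\eps^{-1/3}\log m)$ if $L=1$ and $n_0=O(\Psi(m,\eps)\log^2m)$ if $L=m$.
\end{proposition}

\section{Extensions}

\subsection{Online-to-batch conversion with high probability}

Suppose that an online algorithm produces predictors $\hat f_1,\dots,\hat f_{m+1}$ with regret at most $(m+1)\eps$ on every sequence. Let $A$ return $\hat f_t$ for a uniformly random $t$. On exchangeable data $\E\ell(\hat f_t,z_{m+1})=\E\ell(\hat f_t,z_t)$, so $A$ is an exchangeable $(m,\eps)$-learner. Theorem~\ref{thm:exch} therefore applies to AIOLI.

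\begin{corollary}
Consider binary logistic regression with inputs in the unit ball of $\R^d$ and parameters of norm at most $B$. There is a polynomial-time estimator, using AIOLI as a black box, whose excess risk on $n\ge2$ examples is, with probability at least $1-\delta$,
\[
O\Big(\frac{d(1+B)\log((1+B)n)\,\log n\,\log(1/\delta)}n\Big).
\]
\end{corollary}

\begin{proof}
Let $V=d(1+B)\log((1+B)n)$. By \cite[Theorems 1 and 4]{aioli}, AIOLI has regret $O(V)$ over at most $n$ rounds and runs in time polynomial in $n,d,B$. Clip its scores to $[-\Delta,\Delta]$ with $\Delta=\max\{B,\log n\}=O(V)$. This adds at most $1/n$ to each loss. With probabilities as decisions, the loss divided by $\Delta+1$ lies in $[0,1]$ and is $1$-exp-concave. For $m<n$ we obtain an exchangeable $(m,\eps)$-learner with $\eps=CV/(m(\Delta+1))\ge1/m$, for a constant $C$. Apply Theorem~\ref{thm:exch} with $m$ of order $n/(\log n\log(1/\delta))$. If no such $m$ gives $\eps\le1/100$, the zero predictor already satisfies the claim.
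\end{proof}

The estimator of \cite{hoeven}, based on exponential weights, has a better dependence on $B$. The point of the corollary is that nothing is used about AIOLI beyond its regret and running time.

\subsection{Unlabeled data and other losses}

When $\cY$ is finite, the polynomial overhead can be paid entirely in unlabeled data. The proof is in Appendix~\ref{app:curve}.

\begin{corollary}\label{cor:unlabeled}
The guarantee of Theorem~\ref{thm:curve} can be reached with $O(\Psi(m,\eps)\log^2m\log(1/\delta))$ unlabeled inputs and $O(\alpha^{-1}m\log m\log(m|\cY|)\log(1/\delta))$ labeled examples.
\end{corollary}

Exp-concavity is used only in the aggregation step. Theorems~\ref{thm:exch} and~\ref{thm:iid} thus hold for any loss in $[0,1]$ if \eqref{eq:agg} is replaced by empirical risk minimization over the list, on $O(\eps^{-2}\log(m/\delta))$ fresh examples.

\section{Conclusion and future work}

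We showed that the confidence of an improper learner can be boosted in a black-box way. The overhead is logarithmic for regret and leave-one-out guarantees. For general guarantees it is $\Psi(m,\eps)/m\le\eps^{-1/3}$ in the worst case, up to logarithmic factors.

Several questions remain. We do not know whether the sample size $\Psi$ can be reached with polynomially many calls for every $m$. Our lower bound uses many labels, and the optimal overhead for a particular loss, such as the binary logistic loss, may be smaller. We have not tried to remove the factors $\log m$ or to make $\log(1/\delta)$ additive, and we do not treat unbounded losses.

\appendix

\section{Notation and reductions}\label{app:notation}

We keep the notation of Section~\ref{sec:ideas}. A round of SAUCE \emph{succeeds} if it produces a predictor $f$ with $R_P(f)\le R_P(f^*)+21\eps$.

\paragraph{One round is enough.} We will show, for every $P$ and every $f^*\in\cF$, that a round succeeds with probability at least $1/100$. Choose $f^*$ with $\cE_P(f^*)\le\eps$. Then some round succeeds with probability at least $1-\delta/2$. By Lemma~\ref{lem:agg} below, aggregation adds at most $\eps$ with probability at least $1-\delta/2$. This gives $\cE_P(\bar f)\le23\eps$.

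\paragraph{Finite support is enough.} Given a general $P$, run a round on the empirical measure $P_N$ of $N$ independent draws from $P$, and let $N\to\infty$. The round uses a fixed number of examples and produces a fixed number of predictors. With probability tending to one, its examples have distinct indices, and they are then i.i.d.\ from $P$. By Hoeffding's inequality on the remaining draws, $R_{P_N}-R_P\to0$ in probability for $f^*$ and for each listed predictor. Hence $\min_iR_{P_N}(f_i)-R_{P_N}(f^*)$ converges in distribution to the same quantity for a round run on $P$. Success is a closed condition, so the lower bound on its probability passes to the limit.

\paragraph{Randomness of the learner.} If $X\ge-1$ and $\E X\le\mu\le20\eps$, Markov's inequality gives $\Prob(X\le\mu+\eps)\ge\eps/(1+\mu+\eps)\ge\eps/2$. Therefore
\begin{equation}\label{eq:seed}
S\text{ is $s$-good}\quad\Longrightarrow\quad\Prob_A\big(R_P(A(S))\le R_P(f^*)+21\eps-s/m\big)\ge\eps/2.
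\end{equation}

\section{Proof of the main theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:exch}}

Apply Lemma~\ref{lem:dich} with $\kappa=3$, $\tau=\eps$ and $\pi(S)=\Prob_A(R_P(A(S))\le R_P(f^*)+20\eps)$. In case (i), the round succeeds with probability at least $(1-1/e)/52>1/100$.

It remains to exclude case (ii). Let $w=(1-\Lambda)_+$ and $(S,z)\sim P^{m+1}$. By \eqref{eq:cover}, $\E w(S)\ge1-\E\Lambda(S)\ge2/3$. Since $j(m-j+1)\ge m$ for $j\in[m]$, we have $\binom m{j-1}\le\frac{j^2}m\binom mj\le\frac{3^j}m\binom mj$. Hence
\[
\E|w(S)-w(S,z)|\le\E[\Lambda(S,z)-\Lambda(S)]=\sum_{j=1}^m\binom m{j-1}\E\lambda_j\le\frac1m\le\eps.
\]
The law with density proportional to $w(S,z)$ is exchangeable, so \eqref{eq:learner} gives $\E[w(S,z)\phi(S,z)]\le\eps$. It follows that $\E[w(S)\phi(S)]\le2\eps$. On the other hand, $\phi(S)\ge20\eps(1-\pi(S))-\pi(S)\ge20\eps-2\pi(S)$. By \eqref{eq:cover},
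\[
\E[w(S)\phi(S)]\ge\tfrac23\cdot20\eps-2\eps>2\eps,
\]
which is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:iid}}

Take $n_0$ from Proposition~\ref{prop:key} with $L=1$, and set
\[
\kappa=\frac{50(n_0+m)}m,\qquad\tau=\frac\eps{80m},\qquad K=\big\lceil e(\kappa+1)(1+\log(m/\tau))\big\rceil,\qquad M=\Big\lceil\frac{4m^2}{\tau\eps}\Big\rceil.
\]
Let $G$ be the set of $S\in\cZ^m$ such that $S_\sigma$ is $s$-good for some $s\le1$ and $\sigma\in\Sigma_s$. It is symmetric. Apply Lemma~\ref{lem:dich} with $\pi=\one_G$.

In case (i), consider an array on which the average is at least $\tau/2$. Each call picks a sample in $G$ and a suitable $\sigma$ with probability at least $\tau/(2m^2)$. By \eqref{eq:seed}, it then succeeds with probability at least $\eps/2$. The round thus succeeds with probability at least $(1-1/e)/52>1/100$.

Suppose that case (ii) holds. With $S''\sim P^m$, define the increasing set
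\[
\cR=\{D:\ \E_{S''}\Lambda(D,S'')\ge1/2\}.
\]
We check \eqref{eq:hyp}. Let $\xi=\one_G(1-\Lambda)_+$, so that $\E\xi\le\tau$ and $\xi+\Lambda\ge1$ on $G$. If $s\le1$, $\sigma\in\Sigma_s$ and $S_\sigma$ is $s$-good, every sample that agrees with $S$ on $\im\sigma$ lies in $G$. Averaging over the other coordinates and using the monotonicity of $\Lambda$,
\[
1\le\E[\xi\mid S_{\im\sigma}]+\E_{S''}\Lambda(S_{\im\sigma},S'').
\]
So $S_{\im\sigma}\notin\cR$ forces $\E[\xi\mid S_{\im\sigma}]>1/2$, an event of probability at most $2\tau$. There are $m+1$ possible images and $2(m+1)\tau\le\eps/20$, which proves \eqref{eq:hyp}.

By Proposition~\ref{prop:key}, a sample of size $n_0$ lies in $\cR$ with probability at least $1/8$. But $\binom{n_0+m}j\le(e(n_0+m)/m)^j\binom mj$, so by Markov's inequality and \eqref{eq:cover} this probability is at most
\[
2\sum_{j=1}^m\binom{n_0+m}j\E\lambda_j\le2\sum_{j=1}^m\Big(\frac e{50}\Big)^j\kappa^j\binom mj\E\lambda_j\le\frac{2e}{50}<\frac18.
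\]
This contradiction excludes case (ii). \qed

\subsection{Proof of Proposition~\ref{prop:key}}

We use the following form of \cite[Theorem 1.1]{park}.

\begin{theorem}[Park and Pham]\label{thm:pp}
There is an absolute constant $C_0\ge1$ such that the following holds. Let $m\ge3$, $p>0$, and let $\mathcal H$ be a family of subsets of $[N]$ of size at most $m$. Let $X$ contain each element of $[N]$ independently with probability $\min\{1,C_0p\log m\}$. If $X$ contains a member of $\mathcal H$ with probability less than $1/2$, then there is a family $\mathcal G$ of subsets of $[N]$ with $\sum_{C\in\mathcal G}p^{|C|}\le1/2$ such that every member of $\mathcal H$ contains a member of $\mathcal G$.
\end{theorem}

We call the members of $\mathcal G$ \emph{cores}. If $\mathcal H$ is empty we take no cores. Otherwise the assumption forces $p<1$.

\paragraph{Parameters.} If $L=1$, set $k=3$, $h=2\eps^{-1/3}$ and $N=m^3$. If $L=m$, let $k\ge3$ be the smallest integer with $m\eps^{-1/k}\le\Psi$, and set $h=2(\Psi/m)\log m$ and $N=\lceil(m\log m)/\eps\rceil$. In both cases let
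\[
p=\frac{hm}N,\qquad n_0=\lceil8C_0hm\log m\rceil,\qquad\beta=\frac1N+\frac{p^{1-k}}{N^2}.
\]
Then
\begin{equation}\label{eq:params}
h\ge9,\qquad h^{-k}\le\eps,\qquad N\ge\frac{m\log m}\eps,\qquad m\beta\le\eps.
\end{equation}
Only the last inequality needs an argument. If $L=1$, then $h^2\le4m^{2/3}\le m$, so $\beta\le2/(hm)^2$. If $L=m$, then $(m/\eps)^{(k-2)/(k-1)}\le\Psi$. For $k=3$ this follows from $m\ge1/\eps$, and for $k>3$ from \eqref{eq:psi} and the minimality of $k$. Hence $hm\ge N^{(k-2)/(k-1)}$, which gives $p^{1-k}\le N$ and $\beta\le2/N$.

Assume for a contradiction that a sample of size $n_0$ lies in $\cR$ with probability less than $1/8$.

\paragraph{Step 1: a finite population.} Draw $Z_1,\dots,Z_N$ i.i.d.\ from $P$, and let $\phi_N(S)=\frac1N\sum_v\phi(S,Z_v)$. Let $\mathcal H$ consist of the sets $D\subseteq[N]$ with $|D|\le m$ and $Z_D\in\cR$. The set $X$ of Theorem~\ref{thm:pp} has more than $n_0$ elements with probability at most $1/8$. So $Z_X\in\cR$ with probability less than $1/4$. By Markov's inequality, the assumption of Theorem~\ref{thm:pp} holds with probability more than $1/2$ over the population.

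Independently, draw $I=(I_1,\dots,I_m)$ uniformly from $[N]^m$. Form $I^\circ$ by keeping the first occurrence of each value and replacing the later ones with distinct unused indices, according to a fixed rule. Then $S^\circ=(Z_{I^\circ_i})_{i\le m}$ has law $P^m$.

Fix $s$ and $\sigma\in\Sigma_s$, and condition on $I$ and $S^\circ$. The $m$ indices in $I^\circ$ contribute at least $-2m/N\ge-\eps$ to $\phi_N(S^\circ_\sigma)-\phi(S^\circ_\sigma)$. Apply Hoeffding's inequality to the other indices, with deviation $u=s/m+3\eps$. Since $u^2\ge(6s+9)\eps/m$, the inequality
\begin{equation}\label{eq:conc}
\phi_N(S^\circ_\sigma)\ge\phi(S^\circ_\sigma)-s/m-4\eps
\end{equation}
fails with probability at most $e^{-Nu^2/2}\le m^{-3s-4}$. The sum of these bounds over $s$ and $\sigma$ is at most $2m^{-4}\le\eps/20$.

Call $I$ \emph{exceptional} if \eqref{eq:conc} fails for some $(s,\sigma)$, or if $S^\circ$ satisfies the event in \eqref{eq:hyp}. This has overall probability at most $\eps/10$. So, with probability at least $4/5$ over the population, a uniform $I$ is exceptional with probability at most $\eps/2$. We fix a population for which this holds and for which Theorem~\ref{thm:pp} provides cores.

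\paragraph{Step 2: removing the small cores.} Build a graph on $[N]$ by choosing one pair inside each core whose size is between $2$ and $k-1$. It has at most $p^{1-k}/2$ edges. Let $V_0$ contain the vertices that form a core of size one, of which there are at most $1/(2p)$. If $L=1$, add to $V_0$ the vertices of degree more than $1/p$, of which there are at most $1/p$. Delete the edges that meet $V_0$. We have $|V_0|/N\le3/(2hm)\le1/(6m)$.

Call two indices \emph{related} if they are equal or adjacent. Two independent uniform indices are related with probability at most $\beta$.

From now on, draw $I_1,\dots,I_{m+1}$ independently and uniformly from $[N]\setminus V_0$. Since $(1-\frac1{6m})^{m+1}\ge\frac12$, every event is at most twice as likely as under the uniform law on $[N]^{m+1}$. Let $I'$ be given by Lemma~\ref{lem:collapse}, and let $S'=(Z_{I'_i})_{i\le m}$. Let $s$ be the number of $i\le m$ such that $I_i$ is related to an earlier entry of $I$. By Lemma~\ref{lem:collapse}(iii), there is $\sigma\in\Sigma_s$ with $I'_i=I^\circ_{\sigma(i)}$ for all $i\le m$. Thus $S'=S^\circ_\sigma$, and $S^\circ_{\im\sigma}$ is a reordering of $Z_D$ for $D=\{I'_1,\dots,I'_m\}$.

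\paragraph{Step 3: an upper bound.} By Lemma~\ref{lem:collapse}(i) and \eqref{eq:learner}, $\E\phi(S',Z_{I'_{m+1}})\le\eps$. We have $I'_{m+1}\ne I_{m+1}$ with probability at most $2m\beta\le2\eps$, so replacing $I'_{m+1}$ by $I_{m+1}$ costs at most $4\eps$. The index $I_{m+1}$ is independent of $S'$, and making it uniform on $[N]$ costs at most $2|V_0|/N\le\eps$. Finally, $\E s\le2\binom m2\beta\le m\eps$. Altogether,
\begin{equation}\label{eq:up}
\E[\phi_N(S')+2s/m]\le8\eps.
\end{equation}

\paragraph{Step 4: a lower bound.} Each of the following events has probability at most $\eps$.
\begin{itemize}
\item $(I_1,\dots,I_m)$ is exceptional. This follows from Step 1.
\item $\{I_1,\dots,I_m\}$ contains a core of size at least $k$. The probability is at most
\[
2\sum_{|C|\ge k}(m/N)^{|C|}=2\sum_{|C|\ge k}h^{-|C|}p^{|C|}\le h^{-k}\le\eps.
\]
\item $s>L$. This is impossible if $L=m$. If $L=1$, it requires two different pairs of positions with related entries. Each vertex is related to a fraction at most $2/(hm)$ of $[N]$. Counting overlapping and disjoint pairs separately, the probability is at most
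\[
2\Big(\frac{m^3}2\,\beta\,\frac2{hm}+\frac{m^4}8\beta^2\Big)\le\frac4{h^3}+\frac1{h^4}\le\eps.
\]
\end{itemize}
Suppose that none of them occurs. The set $D$ avoids $V_0$, spans no edge, and contains no core of size at least $k$. It therefore contains no core at all, so $D\notin\mathcal H$ and $S^\circ_{\im\sigma}\notin\cR$. As $I$ is not exceptional, $S'$ is not $s$-good, and \eqref{eq:conc} gives $\phi_N(S')+2s/m>16\eps$. This quantity is always at least $-1$, so
\[
\E[\phi_N(S')+2s/m]\ge16\eps(1-3\eps)-3\eps>8\eps.
\]
This contradicts \eqref{eq:up}. \qed

\section{Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:collapse}]
Consider one step, for the edge $\{a,b\}$, applied to an i.i.d.\ sequence with law $Q$. Condition on the set of positions with entries in $\{a,b\}$ and on all the other entries. If this set is non-empty, its first entry is $a$ with probability $Q(a)/Q(\{a,b\})$, whatever the conditioning. The output is thus a mixture of two i.i.d.\ sequences: one in which the mass of $b$ has moved to $a$, and one in which the mass of $a$ has moved to $b$. Induction over the edges proves (i).

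After this step, at most one of $a,b$ is present, and no step introduces a new value. This proves (ii).

Each step copies entries only from earlier to later positions. So at all times the $i$th entry is a function of $I_1,\dots,I_i$ and is one of them. The first time it changes, $I_i$ is adjacent to the current entry at an earlier position, which is one of $I_1,\dots,I_{i-1}$. This proves (iii).
\end{proof}

For functions of i.i.d.\ examples, let $\E_i$ average over coordinate $i$. Set $\Delta_i=\mathrm{Id}-\E_i$, $\Delta_J=\prod_{i\in J}\Delta_i$ and $T^J_\eta=\prod_{i\in J}(\E_i+\eta\Delta_i)$. We omit the superscript when $J$ contains all the coordinates. The next inequality is of the type introduced in \cite{kllm,klm}.

\begin{lemma}\label{lem:hyper}
Let $\nu\ge2$ and $0\le\eta\le1/(e\nu)$. For every function $f$ on $\cZ^m$ with values in a Hilbert space,
\[
\E\|T_\eta f\|^\nu\le\sum_{J\subseteq[m]}((\nu+1)\eta)^{\nu|J|}\ \E_{z_J}\Big(\E_{z_{J^c}}\big\|T^{J^c}_{\sqrt\eta}\Delta_Jf\big\|^2\Big)^{\nu/2}.
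\]
\end{lemma}

\begin{proof}
By Taylor's formula,
\[
\|a+v\|^\nu\le\|a\|^\nu+\nu\|a\|^{\nu-2}\langle a,v\rangle+\tfrac{\nu^2}2(\|a\|+\|v\|)^{\nu-2}\|v\|^2.
\]
The last term is at most $\frac{e\nu^2}2\|a\|^{\nu-2}\|v\|^2$ if $\|v\|\le\|a\|/\nu$, and at most $(\nu+1)^\nu\|v\|^\nu$ otherwise. Take $v=\eta b$ with $b$ random and centered. Using $e\nu\eta\le1$ and then the convexity of $x\mapsto x^{\nu/2}$,
\begin{align*}
\E\|a+\eta b\|^\nu&\le\|a\|^\nu+\tfrac\nu2\|a\|^{\nu-2}\,\eta\,\E\|b\|^2+((\nu+1)\eta)^\nu\E\|b\|^\nu\\
&\le\big(\E\|a+\sqrt\eta\,b\|^2\big)^{\nu/2}+((\nu+1)\eta)^\nu\E\|b\|^\nu.
\end{align*}
This is the case $m=1$. For larger $m$, apply it in the first coordinate to $F=T_\eta^{\{2,\dots,m\}}f$:
\[
\E_1\|T_\eta f\|^\nu\le\big(\E_1\|T^{\{1\}}_{\sqrt\eta}F\|^2\big)^{\nu/2}+((\nu+1)\eta)^\nu\,\E_1\|\Delta_1F\|^\nu.
\]
Average over the other coordinates and use induction on $m$. For the first term, view $T^{\{1\}}_{\sqrt\eta}f$ as a function of $z_2,\dots,z_m$ with values in the Hilbert space of square-integrable functions of $z_1$. This gives the sets $J\not\ni1$. For the second term, apply the induction hypothesis to $\Delta_1f(z_1,\cdot)$ for each $z_1$. This gives the sets $J\ni1$.
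\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dich}]
Consider the linear program that maximizes $\E g$ subject to $0\le g\le\pi/\tau$ and $\E[g\mid z_J]\le\kappa^{|J|}$ for all non-empty $J\subseteq[m]$. By duality, its value is
\[
\min_{\lambda_J\ge0}\ \frac1\tau\E\Big[\pi\Big(1-\sum_J\lambda_J(z_J)\Big)_+\Big]+\sum_J\kappa^{|J|}\E\lambda_J.
\]
This objective is convex and invariant under permutations of the coordinates, so it has a symmetric minimizer. If the value is less than $1$, we obtain (ii). Otherwise, after rescaling, there is a feasible $g_0$ with $\E g_0=1$, and we prove (i).

Let $\mathcal C$ be the set of functions $g$ of at most $m$ examples such that $0\le g\le1/\tau$ and $\E[g\mid z_J]\le\kappa^{|J|}$ for all $J$, including $J=\emptyset$. Set
\[
\eta=1/K,\qquad\nu=\log(m/\tau)\ge4,\qquad\Omega=\sup_{g\in\mathcal C}\|T_{\sqrt\eta}g\|_2^2<\infty.
\]
For $g\in\mathcal C$ and fixed $z_J$, the function $\Delta_Jg(z_J,\cdot)$ is a signed sum over $J'\subseteq J$. The term for $J'$ fixes the coordinates in $J'$ and averages over those in $J\setminus J'$. Divided by $\kappa^{|J'|}$, it belongs to $\mathcal C$. Hence
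\[
\|T^{J^c}_{\sqrt\eta}\Delta_Jg(z_J,\cdot)\|_2\le(1+\kappa)^{|J|}\sqrt\Omega.
\]
Since $(\nu+1)(1+\kappa)\eta\le1/e$, Lemma~\ref{lem:hyper} gives $\|T_\eta g\|_\nu^\nu\le(1+e^{-\nu})^m\Omega^{\nu/2}\le e\,\Omega^{\nu/2}$. Also $\|g\|_{\nu/(\nu-1)}\le\tau^{-1/\nu}\le e$. By H\"older's inequality,
\[
\|T_{\sqrt\eta}g\|_2^2=\E[g\,T_\eta g]\le e^{5/4}\sqrt\Omega.
\]
Taking the supremum over $g$ yields $\Omega\le e^{5/2}<13$.

Let $U$ be the average of $g_0$ over all ways of picking one entry per row, so that $\E U=1$. Two independent picks choose the same column in each row independently with probability $\eta$. Hence $\E U^2=\E[g_0T_\eta g_0]\le13$. By the Paley--Zygmund inequality, $U\ge1/2$ with probability at least $1/52$. As $\pi\ge\tau g_0$, this proves (i).
\end{proof}

The last lemma is essentially due to \cite{hoeven}. We include a proof that covers arbitrary convex decision sets.

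\begin{lemma}\label{lem:agg}
Run \eqref{eq:agg} with positive initial weights that sum to one. For each $i$, with probability at least $1-\delta$,
\[
R_P(\bar f)\le R_P(f_i)+\frac{2\log(1/w_{1,i})+6\log(1/\delta)}{\alpha n'}.
\]
\end{lemma}

\begin{proof}
Let $u_t=\alpha(\ell(g_t,z_t)-\ell(f_i,z_t))\in[-1,1]$ and $\psi(u)=(2/(1+e^u))^{1/3}$. By exp-concavity the total weight never increases, so $\prod_t\psi(u_t)\ge w_{1,i}^{1/3}$. The function $\psi$ is concave where $e^u\le3$, so $\psi(u_t)\le1-u_t/6$. The conditional mean of $u_t$ given the past is $\bar u_t=\alpha(R_P(g_t)-R_P(f_i))$. Hence $\prod_t\psi(u_t)e^{\bar u_t/6}$ has expectation at most one. By Markov's inequality, $\sum_t\bar u_t\le2\log(1/w_{1,i})+6\log(1/\delta)$ with probability at least $1-\delta$. Convexity of the loss completes the proof.
\end{proof}

\section{Proof of the optimal sample size}\label{app:opt}

\subsection{Proof of Theorem~\ref{thm:curve} and Corollary~\ref{cor:unlabeled}}\label{app:curve}

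We now have to guess many duplicates. This would make $\tau$ exponentially small in Lemma~\ref{lem:dich}, so we use another way of resampling.

Let $t=\lceil2\log_2m\rceil$ and let $T=(T^1,\dots,T^t)$ be independent samples from $P^m$. To \emph{refresh} a sample, for $j=1,\dots,t$ replace each of its entries, independently with probability $1/2$, by the entry of $T^j$ at the same position. For $G\subseteq\cZ^m$, let $W_G(S,T)$ be the probability, over these coin flips, that refreshing $S$ ends in $G$.

\begin{lemma}\label{lem:refresh}
If $S\sim P^m$ is independent of $T$, then $\Prob(S\in G,\ W_G(S,T)<\tau^t)\le t\tau$ for all $\tau\in(0,1)$.
\end{lemma}

\begin{proof}
Set $G_t=G$. Let $G_{j-1}$ be the set of $S\in G_j$ such that at least a fraction $\tau$ of the $2^m$ hybrids of $S$ and $T^j$ lie in $G_j$. The set $G_j$ depends only on $T^{j+1},\dots,T^t$. Given these and the unordered pairs $\{S_i,T^j_i\}$, the sample $S$ is a uniformly random hybrid. Hence $\Prob(S\in G_j\setminus G_{j-1})\le\tau$. Finally, $S\in G_0$ implies $W_G(S,T)\ge\tau^t$.
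\end{proof}

\paragraph{The conversion.} Take $n_0$ from Proposition~\ref{prop:key} with $L=m$. For $0\le s\le m$, set
\[
u_s=(2s+4)t,\qquad M_s=\lceil4\eps^{-1}m^{2s}(mn_0)^{u_s}\rceil.
\]
A round draws $T$ and a reservoir of $n_0$ further examples. For each level $s$ it makes $M_s$ calls. Each call picks $m$ entries independently and uniformly from the reservoir, refreshes them, applies a uniform $\sigma\in\Sigma_s$, and runs $A$. After $r$ rounds we apply \eqref{eq:agg}, giving initial weight $1/(r(m+1)M_s)$ to each predictor of level $s$.

Since $\log M_s=O((s+1)\log^2m)$, some $n'=O(\alpha^{-1}m(\log^2m+\log(1/\delta)))$ makes the error term of Lemma~\ref{lem:agg}, at confidence $1-\delta/2$, at most $(s+1)/m$ for every level $s$. It is thus enough to show that, with probability at least $1/100$, a round produces for some $s$ a predictor of level $s$ with risk at most $R_P(f^*)+21\eps-s/m$. The reduction to finite support applies as before.

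\paragraph{Analysis.} For $\sigma\in\Sigma_s$, let $G_{s,\sigma}=\{S:S_\sigma\text{ is $s$-good}\}$. Call $S$ \emph{$(s,\sigma)$-robust} if $W_{G_{s,\sigma}}(S,T)\ge m^{-u_s}$ with probability at least $1/2$ over $T$. Let $\cR$ be the increasing set of sequences that contain all the entries of $S_{\im\sigma}$, for some $(s,\sigma)$ and some $(s,\sigma)$-robust $S$. By Lemma~\ref{lem:refresh} with $\tau=m^{-2s-4}$, a sample lies in $G_{s,\sigma}$ without being $(s,\sigma)$-robust with probability at most $2tm^{-2s-4}$. The sum over $(s,\sigma)$ is at most $2t(m+1)m^{-4}\le\eps/20$, so \eqref{eq:hyp} holds.

By Proposition~\ref{prop:key}, the reservoir lies in $\cR$ with probability at least $1/8$. It is independent of $T$. So, with probability at least $1/16$, there are $(s,\sigma,S)$ such that the reservoir contains the entries of $S_{\im\sigma}$ and $W_{G_{s,\sigma}}(S,T)\ge m^{-u_s}$. Consider a call of level $s$ on this event.

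More than $u_s$ positions survive the refreshing with probability at most $(m2^{-t})^{u_s+1}\le m^{-u_s}/2$. When at most $u_s$ survive, the picks at the surviving positions in $\im\sigma$ agree with $S$ with probability at least $n_0^{-u_s}$. Membership in $G_{s,\sigma}$ depends only on the positions in $\im\sigma$. The refreshed sample therefore lies in $G_{s,\sigma}$ with probability at least $\frac12(mn_0)^{-u_s}$. The map $\sigma$ is chosen with probability at least $m^{-2s}$. By \eqref{eq:seed}, each call succeeds with probability at least $1/M_s$, and the round succeeds with probability at least $(1-1/e)/16>1/100$.

The total number of examples is $r(n_0+tm)+n'$, which proves Theorem~\ref{thm:curve}.

For Corollary~\ref{cor:unlabeled}, leave the reservoir unlabeled and give each pick a uniformly random label. The same proof applies with $n_0|\cY|$ in place of $n_0$ in the definition of $M_s$. Only $T$ and the aggregation sample need labels. \qed

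\subsection{Proof of Theorem~\ref{thm:lower}}

The construction uses Shamir's secret sharing \cite{shamir}. Secret sharing was used for a different separation in learning theory in \cite{jafar}.

Let $k$ attain the maximum in \eqref{eq:psi}. Since $m\le\eps^{-a}$, we have $3\le k\le a+3$. Since $m\ge1/\eps$, we have $\Psi\ge\eps^{-4/3}$. Constants below depend only on $a$ and $\Gamma$, and $\eps$ is small enough. For a constant $c_2\le1$ chosen later, set
\[
\gamma=4\Gamma\eps,\qquad N=\Big\lfloor c_2\min\big\{m/\eps,\ (m^k/\eps)^{1/(k-1)}\big\}\Big\rfloor.
\]
Then $N^{1-1/k}=\Theta(\Psi)$. Let $q$ be a prime between $8m^k/\eps$ and $32m^k/\eps$.

\paragraph{The class.} The labels are the elements of the field $\mathbb F_q$. A \emph{site} is a pair $(b,u)$, with a \emph{block} $b\in[N]$ and $u\in\mathbb F_q\setminus\{0\}$. Let $\mathbb V$ be the vector space of maps from sites to $\mathbb F_q$. An input is a triple $(b,u,v)$ made of a site and a \emph{share} $v\in\mathbb V$.

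A parameter $\theta$ consists of a \emph{secret} $\chi\in\mathbb V$ and of polynomials $p_1,\dots,p_N$ of degree less than $k$, with coefficients in $\mathbb V$ and constant term $\chi$. It defines the set of examples
\[
\cZ_\theta=\big\{\big((b,u,p_b(u)),\ \chi(b,u)\big):\ (b,u)\text{ a site}\big\}.
\]
On input $x$, the predictor $f_\theta$ gives logit $\gamma$ to the label $y$ if $(x,y)\in\cZ_\theta$, and logit $0$ otherwise. Let $\cF=\{f_\theta\}$.

Any $k$ shares at distinct sites of one block determine $\chi$ by interpolation. If $\theta$ is uniformly random, the shares at any fixed set of at most $k-1$ sites per block are jointly independent of $\chi$.

Define the \emph{score} of $f$ at $(x,y)$ as $\log(qf(y\mid x))$, where $f(\cdot\mid x)$ is the predicted distribution. It equals $\log q$ minus the logistic loss. The score of $f_\theta$ is at most $\gamma\one_{\cZ_\theta}$ everywhere, and at least $\gamma/2$ on $\cZ_\theta$.

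\paragraph{Proof of (i).} For each input $x=(b,u,v)$, the learner forms a list of labels. The list contains every label seen with $x$ in the sample. For every $k$ examples at distinct sites of a common block, it also contains $\chi'(b,u)$, where $\chi'$ is the secret interpolated from their shares. The list has at most $m^k$ elements. The learner gives logit $1$ to the listed labels and $0$ to the others, so its score is at least
\[
\one\{y\text{ is listed}\}-2m^k/q\ \ge\ \one\{y\text{ is listed}\}-\eps/4.
\]
Fix $P$ and $\theta$. Let $\rho=P(\cZ_\theta)$ and let $H$ be the probability that the label of a test example is listed. The expected excess loss over $f_\theta$ is at most $\gamma\rho-H+\eps/4$. This is at most $\eps$ if $\rho\le1/(16\Gamma)$, so assume that $\rho>1/(16\Gamma)$.

The lists grow with the sample. Hence $H\ge H'-e^{-m/6}$, where $H'$ is the same probability when the examples arrive as a Poisson process of unit rate during time $m/2$. In each block, call \emph{head} the $k-1$ points of $\cZ_\theta$ of largest mass, and let $t_b$ be the total mass of its other points of $\cZ_\theta$.

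Suppose first that the heads have total mass at least $\rho/2$. There are at most $kN$ head points, so those of mass at least $\rho/(4kN)$ carry mass at least $\rho/4$. Each of them is listed once it has been seen. Thus $H'\ge\frac\rho4(1-e^{-m\rho/(8kN)})$.

Otherwise $\sum_bt_b\ge\rho/2$. Until $k$ distinct points of $\cZ_\theta$ have appeared in block $b$, new ones arrive there at rate at least $t_b$. So block $b$ reveals $\chi$ with probability at least
\[
\Prob\big(\mathrm{Poisson}(mt_b/2)\ge k\big)\ge\frac{\min\{1,mt_b/2\}^k}{e\,k!},
\]
independently of the other blocks. By convexity, these bounds sum to at least $\min\{1,(m\rho/4)^kN^{1-k}\}/(e\,k!)$. Once $\chi$ is revealed, every point of $\cZ_\theta$ is listed.

In both cases, for some constant $c_1\in(0,1]$ that does not depend on $c_2$,
\[
H'\ge c_1\min\{1,\ m/N,\ m^kN^{1-k}\}\ge c_1\min\{1,\eps/c_2\}.
\]
Choose $c_2=c_1/(4\Gamma)$. Then $H'\ge\gamma$, and the expected excess loss is at most $e^{-m/6}+\eps/4\le\eps$.

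\paragraph{Proof of (ii).} Consider a learner that uses $n\le N^{1-1/k}/2$ examples. Draw $\theta$ uniformly and let $P$ be uniform on $\cZ_\theta$. The sampled sites are independent of $\theta$. Some block receives $k$ or more examples with probability at most $n^k/(k!N^{k-1})\le1/48$.

Call a site \emph{safe} if it was not sampled and its block received at most $k-2$ examples. The expected fraction of unsafe sites is at most $(n/N)^{k-1}+1/(q-1)$. With probability at least $9/10$, this fraction is therefore at most $10(N^{-1+1/k}+2/q)$.

Condition on the randomness of the learner and on the sampled sites, assuming that no block received $k$ or more examples. Let $\zeta(b,u)$ be the score of the learner at the point of $\cZ_\theta$ with site $(b,u)$ if that site is safe, and $0$ otherwise. Choose any one site $(b,u_b)$ in each block. The sampled sites and the chosen safe sites together number at most $k-1$ per block, so their shares are independent of $\chi$. Given these shares and the sample, the labels of the chosen safe sites are thus independent and uniform. It follows that
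\[
\E\exp\Big(\sum_{b=1}^N\zeta(b,u_b)\Big)=1.
\]
Let $\bar\zeta$ be the average of $\zeta$ over all sites. Averaging over the choices $(u_b)$ and using Jensen's inequality gives $\E e^{N\bar\zeta}\le1$. Hence $\bar\zeta\le3/N$ with probability at least $1-e^{-3}$.

A score never exceeds $\log q$. So, with probability at least $1-\frac1{48}-\frac1{10}-e^{-3}>\frac34$, the mean score of the learner under $P$ is at most
\[
\frac3N+10\log q\,\Big(N^{-1+1/k}+\frac2q\Big)=O\big(\eps^{4/3}\log(1/\eps)\big)<\frac\gamma4.
\]
The mean score of $f_\theta$ is at least $\gamma/2$, so the excess risk then exceeds $\gamma/4=\Gamma\eps$. This probability bound holds on average over $\theta$, and hence for some fixed $\theta$. \qed

\end{document}
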